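\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eh}{\hat{\epsilon}}

\title{The Optimal Rate of Adaptive Labeling with $k$-ary Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-ary query shows $k$ items to a worker, who groups them by class. How many adaptively chosen queries per item are needed to label a large dataset with $N$ equally likely classes? The best known schemes use $O(N/k^2)$ queries per item, and about $0.2N$ for triplets. In this work, the optimal rate is shown to be $(1+O(k/N))\,N/(k(k-1))$ for every $k\ge2$. For triplets it lies between $(N-1)/6$ and $(N+3)/6$. To the same accuracy, we determine the entire budget-fidelity function, and the worst-case rate, which is twice as large. The queries can be viewed as a channel code. We construct a layered code with successive decoding, in which nearly all $\binom k2$ comparisons inside a query eliminate a candidate label. This code needs a very large dataset. For triplets, we give a second code that is asymptotically optimal as soon as the number of items per class is large. We also derive the price at which a larger query breaks even.
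\end{abstract}

\section{Introduction}
Labels for large datasets are often collected from people who cannot name the classes but can tell whether two items belong together. A worker who knows no bird species can still see that two photographs show the same one. Entity resolution, where records describing the same object are to be merged, is another example. In both cases it is convenient to show several items at once and have the worker sort them into groups \cite{crowder,triangles}.

A query on $k$ items contains $\binom k2$ comparisons, but it is not clear that all of them can be put to use. With many classes, nearly every comparison has the answer ``different''. If one of the two items is already labeled, this answer rules out a class for the other. If both are labeled, it says nothing. If neither is labeled, it rules out no class at the time, and it may have become redundant when one of the labels is eventually found. At most $k^2/4$ comparisons in a query are of the first kind. The design problem is what to do with the rest.

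The case $k=2$ has been studied at length. Comparing each of $L$ items with one representative per class takes at most $N-1$ queries per item \cite{reyzin}. This is optimal in order \cite{davidson}, and Liu and Mukherjee \cite{liu} determined the exact worst-case complexity. Average-case bounds for equiprobable classes appear in \cite{alonso}, and Lutz, de Panafieu, Scott and Stein \cite{lutz} characterized the optimal pairwise algorithms for a uniformly random partition. Non-adaptive querying is treated as source coding in \cite{pal}, and schemes with few rounds are given in \cite{bms,cds}.

For general $k$, Lahouti and Hassibi \cite{LH} modeled crowdsourcing as joint source channel coding. They named this form of query $k$-ary incidence coding ($k$IC) and analyzed it for two classes without feedback. The work closest to ours is by Lahouti, Kostina and Hassibi \cite{LKH}, who took up the adaptive problem with $N$ equiprobable classes. They gave a batch scheme with rate $O(N/k^2)$ and a greedy triplet scheme with rate about $0.2N$. Black, Mazumdar and Saha \cite{bms} studied the same queries, under the name of strong subset queries, and obtained nearly matching orders of growth in the worst case. To our knowledge, the optimal leading constant was not known for any $k\ge3$, either on average or in the worst case.

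In this work, we determine both constants for every $k$, including $k$ that grows with $N$ as long as $k=o(N)$. The answer is that a $k$-ary query is worth a full $\binom k2$ pairwise queries. We use the communication model of \cite{LH} to state the problem. For the converse, an oracle reduces the problem to binary labeling problems, one for each pair of classes. For achievability, which is the main contribution, each query carries $k-1$ layers that are decoded one after another. We close with the consequences for query pricing.

\section{Modeling Adaptive Labeling}
This Section adapts the model of \cite{LH} to many classes and to an encoder that sees earlier responses.

\subsection{Items and References: Source}
The dataset has $L$ items. Their labels $B_1,\ldots,B_L$ are independent and uniform on $[N]=\{1,\ldots,N\}$, where $N\ge2$. For each class $a$, a \emph{reference} $\rho_a$ with known label $a$ is available. The references fix the names of the classes. If none are supplied, they can be collected by comparing items until $N$ distinct classes have been seen, at an expected cost bounded independently of $L$.

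\subsection{Spammers and Hammers: Channel}
Each query goes to a new worker. With probability $q\in(0,1]$, independently of everything else, the worker is a \emph{hammer} and answers correctly. Otherwise the worker is a \emph{spammer}, whose answer does not depend on the labels. The worker's type becomes known together with the answer. This is the spammer-hammer pool of \cite{LH} with skill levels known at the crowdsourcer. The case $q=1$ is the expert oracle of \cite{LKH}.

\subsection{Adaptive Queries: Coding with Feedback}
A query has at most $k$ \emph{entries}, each an item or a reference. A hammer returns the partition of the entries according to their labels, without naming the labels. An adaptive $k$IC code chooses each query as a function of the previous responses and possibly of private randomness. It stops after $T$ queries and outputs estimates $\hat B_1,\ldots,\hat B_L$. Its rate is $E(T)/L$ queries per item.

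\subsection{Fidelity and the Design Problem}
A code has fidelity $\eh$ if $\frac1L\sum_u P(\hat B_u\ne B_u)\le\eh$. Guessing achieves $1-1/N$, so we assume $0\le\eh\le1-1/N$ throughout. The budget-fidelity function is
\begin{equation}
R_k(\eh)=\limsup_{L\to\infty}\ \inf\{E(T)/L:\ \text{the code has fidelity }\eh\}.
\end{equation}
We also consider the worst case. There $q=1$, the code is deterministic, and it must recover every labeling in $[N]^L$. We write $R_k^{\rm wc}$ for the upper limit, as $L\to\infty$, of the least possible value of $\max T/L$, the maximum being over labelings.

\section{Budget-Fidelity Limits of Adaptive $k$IC}
We first recall what the capacity bound gives, and then state the limits.

\subsection{Background}
The bound of \cite{LH} divides the rate-distortion function of the labels by the capacity of a worker. For exact labeling with $M$ possible responses, it is $\log N/(q\log M)$. For fixed $k$ this is only of order $\log N$, because it allows arbitrary questions. Incidence queries are much more restricted when the classes are many.

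With two classes, the situation is simpler. A comparison between two items that are not yet linked by earlier comparisons has a uniform binary answer. We exploit this through an oracle that, for a given pair of classes, reveals all labels outside the pair. What remains is a binary labeling problem, in which half of the informative comparisons have the answer ``different''. Each such answer belongs to just one pair of classes, so the $\binom N2$ bounds can be added.

\subsection{Main Bounds}
The first theorem is the converse. It holds for datasets of every size.

\begin{theorem}\label{conv}
For all $N,k\ge2$ and all $L$, an adaptive $k$IC code with fidelity $\eh$ satisfies
\begin{equation}
\frac{E(T)}{L}\ge\frac{N-1-N\eh}{q\,k(k-1)}.
\end{equation}
\end{theorem}
The proof is given in Appendix \ref{Aconv}. It interchanges two labels on a connected component. This is Kempe's classical device, which also underlies the bound for uniquely colorable graphs used in \cite{liu}. The proof credits each query with all of its $\binom k2$ comparisons, as if they could be chosen freely and one at a time. Our main result is that this generous accounting is tight.

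\begin{theorem}\label{main}
For all $N,k\ge2$,
\begin{equation}
\frac{N-1-N\eh}{q\,k(k-1)}\ \le\ R_k(\eh)\ \le\ \frac{N-1-N\eh}{q\,k(k-1)}\left(1+\frac{2(k-1)}{N-1}\right).
\end{equation}
\end{theorem}
The proof is given in Appendix \ref{Amain}. The same code is optimal to first order when the labels are chosen by an adversary.

\begin{theorem}\label{worst}
For all $N,k\ge2$,
\begin{equation}
\frac{2(N-1)}{k(k-1)}\ \le\ R_k^{\rm wc}\ \le\ \frac{2(N+k-3)}{k(k-1)}.
\end{equation}
\end{theorem}
The proof is given in Appendix \ref{Aworst}. The lower bound is the pairwise bound of \cite{liu} divided by $\binom k2$, and the upper bound is new. For comparison, filling half of each query with references and half with unlabeled items gives a worst-case rate of about $4N/k^2$.

\section{Layered $k$-ary Incidence Coding}
In this Section, we construct the code behind Theorems \ref{main} and \ref{worst}. We then give a triplet code for smaller datasets and evaluate the bounds.

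\subsection{The Layered Code and Its Performance}\label{code}
Suppose a small set of items, the \emph{core}, is being labeled with $(k-1)$-ary queries. We append one more item, a \emph{passenger}, to each of these queries, using a different passenger every time. The part of the response that concerns the passenger is stored and left unread. Once the whole core is labeled, all the other entries of that query have known labels. The stored response is then as good as a comparison of the passenger with $k-1$ references.

Two precautions keep these comparisons from being redundant. The passenger is not queried again while it waits. Also, the core is drawn from items that have exactly the same remaining candidate labels as the passenger. The construction is analogous to superposition coding with successive decoding \cite{cover}.

Formally, each item $u$ has a \emph{list} $\Lambda_u\subseteq[N]$ that contains its label. Initially $\Lambda_u=[N]$, and $u$ is labeled when $|\Lambda_u|=1$. A \emph{test} of an unlabeled item $u$ against a nonempty set $D\subseteq\Lambda_u$ has one of two outcomes.
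\begin{itemize}
\item A \emph{hit} occurs if $B_u\in D$. The label is revealed, and $\Lambda_u$ becomes $\{B_u\}$.
\item A \emph{miss} occurs otherwise. Then $\Lambda_u$ becomes $\Lambda_u\setminus D$, and we say that $|D|$ labels are \emph{struck}.
\end{itemize}

Let $w=\lfloor L^{1/k}\rfloor$ and $m_j=w^{j-2}$. We define procedures $\A_2,\ldots,\A_k$, each of which labels a batch of items. Queries are ordered tuples, and all free choices are made by a fixed rule, such as smallest index first.

\medskip\noindent\textbf{Procedure $\A_2$.} While some item $u$ of the batch is unlabeled, choose $a\in\Lambda_u$, issue the query $(\rho_a,u)$, and test $u$ against $\{a\}$.

\medskip\noindent\textbf{Procedure $\A_j$, $j\ge3$.} The items of the batch start with a common list.
\begin{enumerate}
\item While some set $\Lambda'$ is the list of at least $Nm_{j-1}$ unlabeled items of the batch, choose $m_{j-1}$ of them as the core and $(N-1)m_{j-1}$ others as the reserve, and do the following.
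\begin{enumerate}
\item Run $\A_{j-1}$ on the core. Whenever it issues a query, append a reserve item not yet used in this run, and issue the longer query instead. Store the response, and return to $\A_{j-1}$ the partition of its own entries.
\item When $\A_{j-1}$ has finished, take each appended item $u$ in turn. Using the stored response, test $u$ against the set of labels of the entries that precede it in its query.
\end{enumerate}
\item Label the remaining items by $\A_2$, starting from their current lists.
\end{enumerate}

The \emph{layered code} runs $\A_k$ on the whole dataset. Only the queries issued by this outermost call go to the crowd, and each is repeated until a hammer answers it. We call a query issued by $\A_j$ \emph{short} if it has fewer than $j$ entries. The following lemmas are proved in Appendices \ref{Avalid} and \ref{Acount}.

\begin{lemma}\label{valid}
For every labeling, the layered code is well defined and labels all items correctly. Each entry of a query, other than the first, receives exactly one test from that query, against the set of labels of the entries before it. At most $\delta_LL$ of the queries issued by $\A_k$ are short, where $\delta_L=k2^NN^2/w$.
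\end{lemma}

\begin{lemma}\label{count}
Let $T_0$ be the number of queries issued by $\A_k$, not counting repetitions. Let $F$ be the total number of labels struck and $H$ the total number of hits. For every labeling,
\begin{equation}\label{budget}
T_0\le\frac{F+(k-1)H}{\binom k2}+\delta_LL.
\end{equation}
For independent uniform labels, $E(F)\le L(N-1)/2$.
\end{lemma}

Three points delimit the scope of these results. (i) The bounds in Theorems \ref{main} and \ref{worst} agree to first order when $k=o(N)$. For $k$ proportional to $N$ they leave a constant factor. (ii) Theorem \ref{main} concerns equiprobable classes and identifiable spammers. Theorem \ref{worst} bounds the rate for every prior, but we do not determine the optimum for a given nonuniform prior. (iii) The term $\delta_L$ vanishes as $L\to\infty$, but it is small only when $L$ is exponentially large in $N$, because many items must share each list. For triplets, we now remove this requirement. Whether it can be removed for $k\ge4$ remains open.

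\subsection{Triplet Coding for Moderate Datasets}
The second code arranges a third of the items in a row of blocks. It compares pairs of blocks in order of increasing distance, omitting the items whose label occurs in a block between the two. The other items are passengers. Each passenger is attached to a midpoint of the row and joins the comparisons of blocks placed symmetrically about it. The three groups in each comparison have nearly equal sizes, so a Latin square packs their pairs into triplets with little waste.

\begin{theorem}\label{trip}
For all $N\ge2$ and all $L$, there is an adaptive $3$IC code that labels every item correctly and satisfies
\begin{equation}
q\,E(T)\le L\left(\frac N6+12N^{2/3}\right)+9N^2 .
\end{equation}
\end{theorem}
The construction and proof are given in Appendix \ref{Atrip}. Together with Theorem \ref{conv}, this yields the following.

\begin{corollary}
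If $N\to\infty$ and $L/N\to\infty$, the least expected number of triplet queries that labels all $L$ items correctly is $(1+o(1))\,LN/(6q)$.
\end{corollary}

\subsection{Numerical Results}
Table \ref{tab} evaluates Theorems \ref{main} and \ref{worst} for $N=100$. For triplets and $q=1$, Theorem \ref{main} gives $R_3(0)\le(N+3)/6$. This is below $0.2N$, the approximate rate reported in \cite{LKH}, for every $N\ge16$.

\begin{table}[h]
\centering
\begin{tabular}{rrrrr}
\toprule
&\multicolumn{2}{c}{$R_k(0)$}&\multicolumn{2}{c}{$R_k^{\rm wc}$}\\
$k$&lower&upper&lower&upper\\
\midrule
2&49.50&50.50&99.00&99.00\\
3&16.50&17.17&33.00&33.34\\
4&8.25&8.75&16.50&16.84\\
5&4.95&5.35&9.90&10.20\\
10&1.10&1.30&2.20&2.38\\
\bottomrule
\end{tabular}
\caption{Bounds on the optimal number of queries per item for $N=100$ and $q=1$.}\label{tab}
\end{table}

The rate falls quadratically with $k$. The effect of this on pricing is discussed in Appendix \ref{Aprice}.

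\appendix
\section*{Appendixes}

\section{Proof of Theorem \ref{conv}}\label{Aconv}
We may assume $E(T)<\infty$. Replace each query answered by a hammer with the pairwise comparisons of its entries, made in a fixed order. Let $T'$ be the total number of comparisons. The type of a worker is independent of the decision to pose the query, so the expected number of queries answered by hammers is $qE(T)$. Hence
\begin{equation}\label{pairs}
E(T')\le\binom k2\,q\,E(T).
\end{equation}
Condition on the randomness of the code, the worker types and the randomness of the spammers, all of which are independent of the labels. Almost surely, this leaves a deterministic pairwise procedure that stops on each of the $N^L$ equally likely labelings. Let $e_u$ be its error probability on item $u$. Expectations below are conditional until the last step.

For two labels $a\ne b$, define a graph $G_{ab}$. Its vertices are the items with label $a$ or $b$, together with a \emph{root} formed by identifying $\rho_a$ and $\rho_b$. Its edges are the comparisons made so far among these vertices. Consider interchanging $a$ and $b$ on a component that does not contain the root. This preserves every outcome observed so far. Indeed, equalities inside the component are unchanged, comparisons with other labels still give ``different'', and the component has no edge to the rest of $G_{ab}$. The interchange therefore preserves the run up to that time, and the graph $G_{ab}$ itself.

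\emph{Half of the linking comparisons give ``different''.} Call a comparison \emph{linking} for $\{a,b\}$ if it joins two components of $G_{ab}$ at the time it is made. Fix $t$, and consider the labelings for which the $t$-th comparison exists and is linking for $\{a,b\}$. At least one of its endpoints lies in a component without the root. Interchange $a$ and $b$ on the component of the first such endpoint. This is an involution on the labelings considered, and it reverses the outcome of the $t$-th comparison. Summing over $t$, the expected number of comparisons between an entry labeled $a$ and an entry labeled $b$ is at least half the expected number of linking comparisons.

The number of linking comparisons is at least the number of items connected to the root in the final graph $G_{ab}$. Let $Z_u$ be the number of labels $b\ne B_u$ for which $u$ is connected to the root in the final graph $G_{B_ub}$. Summing over unordered pairs $\{a,b\}$ gives
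\begin{equation}\label{half}
E(T')\ge\frac12\sum_uE(Z_u).
\end{equation}

\emph{Correctly labeled items are mostly connected to the roots.} Fix $u$. Consider the pairs $(B,b)$ in which $B$ is a labeling with $\hat B_u=B_u$, $b\ne B_u$, and $u$ is not connected to the root in the final $G_{B_ub}$. Map such a pair to the labeling $B'$ obtained by interchanging $B_u$ and $b$ on the component of $u$. The run on $B'$ is the same as on $B$, so the procedure errs on $u$ under $B'$. The map is injective. From $B'$ we recover $b=B'_u$ and $B_u=\hat B_u$, then the component, and then $B$. Consequently
\[
E\big[(N-1-Z_u)\,\mathbf 1\{\hat B_u=B_u\}\big]\le e_u ,
\]
and so $E(Z_u)\ge(N-1)(1-e_u)-e_u=N-1-Ne_u$.

Substituting in (\ref{half}) and removing the conditioning, we obtain $E(T')\ge L(N-1-N\eh)/2$. With (\ref{pairs}), this proves the theorem.

\section{Proof of Lemma \ref{valid}}\label{Avalid}
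We show by induction on $j$ that, on a batch of $m$ items with common list $\Lambda$, procedure $\A_j$
\begin{enumerate}
\item[(i)] is well defined, stops, and labels the batch correctly;
\item[(ii)] uses as entries only items of the batch and references with labels in $\Lambda$;
\item[(iii)] issues at most $(N-1)m$ queries.
\end{enumerate}
These statements are clear for $\A_2$. They remain true for $\A_2$ when the lists are different subsets of $\Lambda$.

Let $j\ge3$, and consider one pass of Step 1. By (iii) for $\A_{j-1}$, the reserve is large enough. By (ii), a passenger $u$ is distinct from the entries before it, and these entries have labels in $\Lambda'$. By (i), their labels are all known in Step 1(b). The list of $u$ is still $\Lambda'$ at that time, since $u$ has not been tested since it entered the reserve. Thus the set $D$ of preceding labels is contained in $\Lambda_u$. The stored partition shows whether $u$ agrees with a preceding entry, and if so with which one. This is exactly the outcome of a test against $D$.

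Each pass labels a new core, so Step 1 ends, and Step 2 labels what is left. This gives (i) and (ii). Every query originates in a call of $\A_2$, where it shrinks the list of an item of the batch. A list can shrink at most $N-1$ times, which gives (iii).

The second entry of a query is tested in the call of $\A_2$ where the query originates. Each later entry is tested in Step 1(b) of the procedure that appended it. This proves the statement about tests.

Finally, let $s_j(m)$ be the largest possible number of short queries issued by $\A_j$ on $m$ items, so that $s_2(m)=0$. A query issued in Step 1 is short only if the query of $\A_{j-1}$ that it extends is short. There are at most $m/m_{j-1}$ passes, because the cores are disjoint. Fewer than $2^NNm_{j-1}$ unlabeled items reach Step 2, and each costs fewer than $N$ queries. With $K=2^NN^2$, we obtain
\[
\frac{s_j(m)}m\le\frac{s_{j-1}(m_{j-1})}{m_{j-1}}+\frac{Km_{j-1}}m .
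\]
By induction, $s_j(m)/m\le(j-2)K/w$ whenever $m\ge m_j$. Since $L\ge m_k$, it follows that $s_k(L)\le\delta_LL$.

\section{Proof of Lemma \ref{count}}\label{Acount}
Consider a query with $k$ entries that carry $d$ distinct labels. By Lemma \ref{valid}, for $2\le i\le d$, the entry at which the $i$-th distinct label first appears has a miss that strikes $i-1$ labels. Each of the $k-d$ entries that repeat an earlier label has a hit. The contribution of this query to $F+(k-1)H$ is therefore
\[
\binom d2+(k-1)(k-d)\ \ge\ \binom d2+\sum_{i=d}^{k-1}i\ =\ \binom k2 .
\]
Every test belongs to a single query. Summing over the queries that are not short, and adding the short ones, proves (\ref{budget}).

For the second statement, list the tests in the order in which the procedures carry them out. The procedures use the responses only through the outcomes of tests. In particular, a stored response about a passenger has no effect before the corresponding test in Step 1(b). Hence whether there is a further test, and its item $u$ and set $D$, are determined by the outcomes of the earlier tests. It follows by induction that, given these outcomes, the labels are independent and each is uniform on its current list.

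Let $\Phi=\sum_u(|\Lambda_u|-1)/2$. Consider a test against $d$ labels of an item whose list has size $r$. It is a miss with conditional probability $1-d/r$, so it strikes $d(1-d/r)$ labels in expectation. The expected decrease of $\Phi$ is
\[
\frac{r-1}2-\Big(1-\frac dr\Big)\frac{r-d-1}2
=d\Big(1-\frac dr\Big)+\frac{d(d-1)}{2r}\ \ge\ d\Big(1-\frac dr\Big).
\]
There are at most $(N-1)L$ tests, and $\Phi$ falls from $L(N-1)/2$ to $0$. Summing over the tests gives $E(F)\le L(N-1)/2$.

\section{Proof of Theorem \ref{main}}\label{Amain}
The lower bound is Theorem \ref{conv}. For the upper bound, an item has at most one hit, so $H\le L$. Each issued query is posed $1/q$ times on average, so $E(T)=E(T_0)/q$. By Lemma \ref{count}, the layered code satisfies
\[
\frac{E(T)}L\le\frac{(N-1)+2(k-1)}{q\,k(k-1)}+\frac{\delta_L}q .
\]
Since $\delta_L\to0$ as $L\to\infty$, this proves the case $\eh=0$.

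For general $\eh$, let $\alpha=(N-1-N\eh)/(N-1)$. Apply the layered code to $\lceil\alpha L\rceil$ items, and guess the labels of the others. The average error probability is at most $(1-\alpha)(1-1/N)=\eh$, and the bound on the limiting rate is multiplied by $\alpha$. This gives the stated upper bound.

\section{Proof of Theorem \ref{worst}}\label{Aworst}
For $q=1$, the layered code is deterministic and correct on every labeling. An item without a hit has $N-1$ labels struck. An item with a hit had a list of size at least two just before the hit, so it has at most $N-2$ labels struck. Each item therefore contributes at most $\max\{N-1,\,N-2+k-1\}=N+k-3$ to $F+(k-1)H$. The upper bound follows from (\ref{budget}).

For completeness, we give the lower bound, which is essentially that of \cite{liu}, in the model with references. Split each query into at most $\binom k2$ comparisons. An adversary answers ``different'' whenever some labeling is consistent with this answer and all earlier ones. An answer ``same'' then excludes no further labeling. So the consistent labelings are exactly those that satisfy the answers ``different''.

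When the code stops, only one labeling $B$ can be consistent. Form the graphs $G_{ab}$ of Appendix \ref{Aconv} for $B$, using only the answers ``different''. Each is connected, since otherwise an interchange would give a second consistent labeling. If $L_a$ items have label $a$, then $G_{ab}$ has at least $L_a+L_b$ edges. The edge sets for different pairs are disjoint. The number of comparisons is thus at least $\sum_{a<b}(L_a+L_b)=(N-1)L$, and dividing by $\binom k2$ completes the proof.

\section{Proof of Theorem \ref{trip}}\label{Atrip}
Repeating each query until a hammer answers reduces the problem to $q=1$. Let $b=\lceil N^{2/3}\rceil$, so that $b\le N$ and $b\le2N^{2/3}$. Any item can be labeled \emph{directly}, by comparison with the references, in fewer than $N$ queries. If $L<3b$, this proves the theorem.

Otherwise, let $m=\lfloor L/(3b)\rfloor+1\ge2$. Form disjoint blocks of $b$ items each: \emph{row blocks} $X_1,\ldots,X_m$ and \emph{passenger blocks} $Y_3,\ldots,Y_{2m-1}$. These use $3(m-1)b\le L$ items. The fewer than $3b$ remaining items are labeled directly.

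\emph{The code.} For $1\le i<j\le m$, let $I_{ij}$ be the set of labels that occur in $X_{i+1},\ldots,X_{j-1}$. Let $U_{ij}$, $V_{ij}$ and $W_{ij}$ be the sets of items of $X_i$, $X_j$ and $Y_{i+j}$, respectively, whose labels are not in $I_{ij}$.

First, for $2\le i\le m-1$, compare every item of $Y_{2i}$ with every item of $X_i$, using $b^2$ queries. Then treat the pairs $(i,j)$ in order of increasing $j-i$. Let $t_{ij}$ be the largest of $|U_{ij}|,|V_{ij}|,|W_{ij}|$, and do nothing if it is zero. Otherwise, number the elements of each of the three sets by distinct residues modulo $t_{ij}$. For all residues $x,y$, query element $x$ of $U_{ij}$, element $y$ of $V_{ij}$ and element $x+y$ of $W_{ij}$, omitting any that do not exist. These $t_{ij}^2$ queries compare every two items that lie in different sets.

We check that the three sets are known when they are needed. For $j=i+1$ they are whole blocks, and $W_{i,i+2}$ is known from the preliminary comparisons. Any item of $X_i$ or $X_j$ that shares its label with a member of one of the three sets has its label outside $I_{ij}$, and so belongs to $U_{ij}$ or $V_{ij}$. Hence step $(i,j)$ determines the following sets, whenever their indices are in range:
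\begin{itemize}
\item $U_{i,j+1}$, which consists of the members of $U_{ij}$ that match nothing in $V_{ij}$;
\item $V_{i-1,j}$, which consists of the members of $V_{ij}$ that match nothing in $U_{ij}$;
\item $W_{i-1,j+1}$, which consists of the members of $W_{ij}$ that match nothing in $U_{ij}\cup V_{ij}$.
\end{itemize}

After all steps, call a row item \emph{linked} if it has been matched to an item of a later row block. Call a passenger linked if it has been matched to a row item. Label all unlinked items directly. The linked row items then inherit their labels, from the last block backwards, and the linked passengers inherit theirs. All labels are correct.

\emph{Cost of direct labeling.} Let $\beta=(1-1/N)^b\le e^{-b/N}$. From $1/(1-e^{-x})\le1+1/x$ for $x>0$, we have
\begin{equation}\label{geo}
\frac1{1-\beta}\le1+\frac Nb,\qquad \frac1{1-\beta^2}\le1+\frac N{2b}.
\end{equation}
An item of $X_i$ is unlinked only if its label is absent from all later row blocks, which has probability $\beta^{m-i}$. An item of $Y_c$ is unlinked only if its label is absent from $X_i,\ldots,X_j$, where $(i,j)$ is the widest pair with $i+j=c$. This has probability $\beta^{\min\{c-1,\,2m+1-c\}}$. The expected number of unlinked items is therefore at most $3b/(1-\beta)\le3(N+b)$. Including the items outside the blocks, direct labeling costs at most $N(3N+6b)\le9N^2$ queries in expectation.

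\emph{Cost of the steps.} Fix $(i,j)$, and put $g=j-i-1$ and $\theta=1-|I_{ij}|/N$. The three sets are defined by the labels alone. Given the labels in the $g$ intermediate blocks, their sizes are binomial with parameters $b$ and $\theta$. Moreover,
\[
E(\theta)=\beta^g,\qquad
E(\theta^2)\le\Big(1-\frac2N\Big)^{gb}+\frac{\beta^g}N\le\beta^{2g}+\frac{\beta^g}N .
\]
The largest size exceeds $b\theta$ by at most the Euclidean norm of the three deviations from $b\theta$. By Minkowski's inequality and $b\le N$,
\[
\sqrt{E(t_{ij}^2)}\le b\sqrt{E(\theta^2)}+\sqrt{3bE(\theta)}\le b\beta^g+3\sqrt b\,\beta^{g/2}.
\]
Squaring gives $E(t_{ij}^2)\le b^2\beta^{2g}+15b^{3/2}\beta^g$. For fixed $i$, summing over $g$ with (\ref{geo}) yields
\[
\sum_{j>i}E(t_{ij}^2)\le\frac{bN}2+b^2+30N\sqrt b .
\]
There are $m-1\le L/(3b)$ values of $i$, and the preliminary comparisons add at most $b^2$ queries for each. The expected cost, apart from direct labeling, is thus at most
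\[
L\left(\frac N6+\frac{2b}3+\frac{10N}{\sqrt b}\right)\le L\left(\frac N6+12N^{2/3}\right).
\]
Adding the cost of direct labeling proves the theorem.

\section{Pricing with Many Classes}\label{Aprice}
Let $\pi(k)$ be the price of a $k$-ary query. For a large dataset, the least cost per item at fidelity $\eh<1-1/N$ is $\pi(k)R_k(\eh)$. By Theorem \ref{main}, two query sizes $k_1<k_2\le N$ break even at a price ratio
\[
\frac{\pi(k_2)}{\pi(k_1)}=\frac{k_2(k_2-1)}{k_1(k_1-1)}\left(1+O\Big(\frac{k_2}N\Big)\right),
\]
whatever the fidelity and the proportion of hammers. With many classes, a triplet is worth buying at up to about three times the price of a pair, and a query on four items at up to about six times.

Lahouti and Hassibi \cite{LH} proposed a price linear in $k$ for binary labels. A linear rule reappears here when $k$ is large compared with $N$. For $k\ge N$,
\[
\frac1k\le qR_k(0)\le\frac1{k-N+1},
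\]
since every item must be seen by a hammer, and a query that contains $N-1$ references labels all its other entries. The value of a query therefore grows quadratically in $k$ while $k\ll N$, and linearly once $k\gg N$.

\end{document}
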